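# Universal Simulation Theorem for Vector- and Hypercomplex-Valued Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of neurons defined on an $n$-dimensional algebra has $n$ times fewer weights than a real-valued layer of the same shape. This count is a standard argument for complex-, quaternion-, and Clifford-valued networks. However, universal approximation theorems cannot tell whether a function really costs fewer parameters in one algebra than in another. We prove that a wide multilayer perceptron on any algebra can be simulated, with $1+o(1)$ times as many parameters, by a sparsely connected network on any non-degenerate algebra, including the real numbers. In fact, a faithful algebra has this simulation property if and only if its networks are universal. We also show that the algebra does matter in two situations. Among fully connected networks, non-degenerate hypercomplex models simulate real-valued ones with asymptotically no loss, while the reverse simulation can cost the full factor $n$. When narrow networks are allowed, the largest saving offered by a Clifford algebra is $n^{\omega/2-1+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

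## 1. Introduction

Vector-valued neural networks (V-nets) take their inputs, outputs, and weights from a finite-dimensional real algebra [1]. They include the complex-, quaternion-, and Clifford-valued models used to process images, sound, and other multichannel signals.

The study of their approximation capability began in the 1990s. Arena et al. proved a universal approximation theorem for quaternion-valued multilayer perceptrons (MLPs) [2], and Buchholz and Sommer treated Clifford algebras [3]. Valle, Vital, and Vieira unified these results by proving universality on every non-degenerate algebra [4]. More is known for the complex numbers. Voigtlaender characterized the universal activation functions [5], Geuchen and Voigtlaender obtained optimal rates [6], and Geuchen, Jahn, and Matt bounded the minimal width [7].

Real-valued networks are universal too, so these theorems give no reason to prefer one algebra to another. The reason usually offered is economy of parameters. It already appears in [2], it motivates the parameterized hypercomplex layers of Zhang et al. [8], and Hoffmann et al. tested it on many algebras [9]. The supporting count compares a V-net with the real-valued network obtained by writing out its matrices [1], which has $n$ times as many weights. It leaves open whether some other real-valued network computes the same function more cheaply, and whether V-nets pay a penalty on other functions.

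This paper answers both questions for split activation functions.

1. **Wide networks.** Every faithful algebra whose networks are universal simulates MLPs on every other algebra with asymptotically the same number of parameters (Theorem 1). In particular, the fourfold saving of quaternion layers disappears for large widths once the real-valued competitor may be sparse.
2. **Fully connected networks.** A non-degenerate hypercomplex MLP simulates a real-valued MLP at the same depth with essentially the same number of parameters. For the usual smooth activations it can instead keep the same real width, at $n+3$ times the depth, and a factor $n$ is necessary. The reverse simulation can cost $n-o(1)$ times as many parameters, whatever depth is used (Theorem 2).
3. **Narrow networks.** The largest saving of Clifford-valued networks over arbitrary real-valued networks is $n^{\omega/2-1+o(1)}$. It grows like a power of $n$ exactly when $\omega>2$ (Theorem 3).

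Several tools come from other areas. Lemma 1 is a result of Brockett and Dobkin [10]. The proof we include combines the induced matchings of Alon, Moitra, and Sudakov [11] with a code having disjoint recovery sets, as in [12]. The closest antecedent of Lemma 4 is the factorization into circulant and diagonal matrices by Huhtanen and Perämäki [13], and one step of its proof follows Hao and Shi [14]. Theorem 2(c) uses Telgarsky's oscillation argument [15]. Lemma 7 adapts Strassen's method of extracting a bilinear algorithm from low-order Taylor terms [16].

Section 2 contains the linear algebra, and Section 3 proves the three theorems. Section 4 applies them to algebras of small dimension, and Section 5 discusses their scope. Appendix A states the results we quote.

## 2. Faithful, Connected, and Non-Degenerate Algebras

An *algebra* $\mathbb V$ is a real vector space of dimension $n\geq1$ with a bilinear product, not necessarily associative. We fix a basis $e_0,\dots,e_{n-1}$ and identify $\mathbb V$ with $\mathbb R^n$. Let $\pi_k$ be the $k$th coordinate, and let $\Lambda(w)$ be the matrix of $x\mapsto wx$. A *hypercomplex algebra* $\mathbb H$ is an algebra with a two-sided identity, which we take as $e_0$.

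**Definition 1.** With respect to the chosen basis, $\mathbb V$ is

- *faithful* if $\Lambda(w)=0$ only for $w=0$;
- *connected* if no nonempty proper subset of the basis spans a left ideal;
- *non-degenerate* [4] if each bilinear form $(w,x)\mapsto\pi_k(wx)$ is non-degenerate.

Faithfulness only says that a weight has no redundant parameters, and every hypercomplex algebra is faithful. Non-degeneracy says that, for each $k$, the map from $w$ to row $k$ of $\Lambda(w)$ is bijective. Hence a non-degenerate algebra is faithful and connected.

Let $\mathcal M_m(\mathbb V)$ be the space of real matrices of the maps $x\mapsto Wx$ with $W\in\mathbb V^{m\times m}$. Up to the order of the coordinates,

$$
\mathcal M_m(\mathbb V)=\Big\{\sum_{i=0}^{n-1}\Lambda(e_i)\otimes X_i:\ X_i\in\mathbb R^{m\times m}\Big\}. \tag{1}
$$

### 2.1. Representation of Matrices on One Algebra by Another

We first remove the repetition of entries in (1) at negligible cost.

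**Lemma 1** (Brockett and Dobkin). *Given $n$ and $\varepsilon>0$, there is an integer $b$ such that $\{I_n\otimes X:X\in\mathbb R^{b\times b}\}$ lies in the span of at most $(1+\varepsilon)b^2$ real matrices of rank one.*

*Proof.* Choose $h\geq 1$ with $2^h\ge n$ and $n2^{-h}\le\varepsilon/2$. Then choose $q$ with $2hn^2/q\le\varepsilon/2$. Put $b=q^{2h}$ and index the rows and columns of $X$ by words in $\{1,\dots,q\}^{2h}$. Writing $v(i,a)$ for the standard basis of $\mathbb R^n\otimes\mathbb R^b$, we must span the matrices

$$T_{ac}=\sum_{i=0}^{n-1}v(i,a)v(i,c)^T .$$

Call $(a,c)$ *bad* if the two words agree in some position. There are at most $2hb^2/q$ bad pairs. For each of them take all $n^2$ matrices $v(i,a)v(j,c)^T$. This uses at most $\varepsilon b^2/2$ matrices, and their span $\mathcal B$ contains $T_{ac}$ for every bad pair.

Call two of the remaining pairs equivalent if one arises from the other by exchanging the letters of $a$ and $c$ in some positions. Each class has $4^h$ members. Label the members $(a_s,c_s)$ of a class by the points $s$ of the plane over the field with $2^h$ elements, and put $z_{s,i}=v(i,a_s)$ and $y_{s,i}=v(i,c_s)$. If $s\ne t$, then $a_s$ and $c_t$ agree in an exchanged position. Therefore

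$$z_{s,i}\,y_{t,j}^T\in\mathcal B\qquad(s\neq t). \tag{2}$$

Fix $n-1$ distinct directions in the plane, numbered $1,\dots,n-1$. Let $\ell_i(t)$ be the line through $t$ in direction $i$. For each line $\ell$ in direction $i$, and for each point $t$, take the rank-one matrices

$$
G_\ell=\Big(\sum_{s\in\ell}z_{s,i}\Big)\Big(\sum_{s\in\ell}y_{s,i}\Big)^T,
$$

$$
H_t=\Big(z_{t,0}-\sum_{i\ge1}\sum_{s\in\ell_i(t)\setminus\{t\}}z_{s,i}\Big)\Big(y_{t,0}+\sum_{i\ge1}\sum_{s\in\ell_i(t)\setminus\{t\}}y_{s,i}\Big)^T .
$$

The lines through $t$ meet only at $t$, so each point occurs at most once in each factor of $H_t$. By (2), modulo $\mathcal B$,

$$
H_t+\sum_{i\ge1}G_{\ell_i(t)}\equiv\sum_{i=0}^{n-1}z_{t,i}\,y_{t,i}^T=T_{a_tc_t}.
$$

A class uses $4^h+(n-1)2^h\le(1+\varepsilon/2)4^h$ matrices. Summing over the classes proves the lemma. ∎

The next lemma goes in the opposite direction. It builds an arbitrary real matrix from multiplications in $\mathbb V$ while wasting almost no parameters.

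**Lemma 2.** *Let $\mathbb V$ be faithful and $\varepsilon>0$. For every sufficiently large $b$, there are real matrices $P_t,Q_t$ such that*

$$\mathbb R^{b\times b}=\sum_{t=1}^TP_t\,\mathcal M_1(\mathbb V)\,Q_t,\qquad nT\le(1+\varepsilon)b^2 .$$

*Proof.* We add summands one at a time. Let $E$ be the current sum. Choose a set $\Gamma$ of positions whose matrix units form a basis of a complement of $E$.

Suppose $\Gamma$ contains a product $I\times J$ with $|I|=|J|=n$. Choose $P_t,Q_t$ that place $\Lambda(w)$ in rows $I$ and columns $J$. The new summand has dimension $n$ and meets $E$ only in zero. This case occurs at most $b^2/n$ times.

Once $\Gamma$ contains no such product, $|\Gamma|=O(b^{2-1/n})$ by (A1). Some entry of $\Lambda(w)$ is not identically zero, and suitable $P_t,Q_t$ move that entry to any position and discard the others. Thus $|\Gamma|$ further summands finish the construction. ∎

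**Lemma 3** (Change of algebra). *Let $\mathbb U$ be any algebra of dimension $u$, let $\mathbb V$ be faithful of dimension $n$, and let $\varepsilon>0$. There are a multiple $b$ of $n$ and matrices $P_t\in\mathbb R^{ub\times n}$, $Q_t\in\mathbb R^{n\times ub}$ such that*

$$\mathcal M_b(\mathbb U)\subseteq\sum_{t=1}^TP_t\,\mathcal M_1(\mathbb V)\,Q_t,\qquad nT\le(1+\varepsilon)ub^2 .$$

*Proof.* Let $(1+\eta)^2=1+\varepsilon$ with $\eta>0$. Each term of (1) for $\mathbb U$ equals $(\Lambda(e_i)\otimes I)(I_u\otimes X_i)$. By Lemma 1, for some $b_1$ the space $\mathcal M_{b_1}(\mathbb U)$ lies in the span of at most $(1+\eta)ub_1^2$ matrices $p_rq_r^T$. Tensoring with $\mathbb R^{b_2\times b_2}$ gives

$$\mathcal M_{b_1b_2}(\mathbb U)\subseteq\sum_r(p_r\otimes I)\,\mathbb R^{b_2\times b_2}\,(q_r^T\otimes I).$$

Take for $b_2$ a large multiple of $n$, and apply Lemma 2 with $\eta$ to each summand. ∎

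### 2.2. Factorization of Real Matrices on Non-Degenerate Algebras

Lemma 3 uses sums, which widen a network. Keeping the width fixed requires products.

**Lemma 4.** *Let $\mathbb H$ be a non-degenerate hypercomplex algebra of dimension $n\ge2$. Every real $nm\times nm$ matrix $M$ with $\det M\ge0$ is a limit of products*

$$D_{n+1}W_{n+1}D_n\cdots D_1W_1D_0,$$

*where $W_i\in\mathcal M_m(\mathbb H)$ and the $D_i$ are positive diagonal matrices.*

*Proof.* Order the coordinates as in (1), so that $x=(x_0,\dots,x_{n-1})$ with $x_k\in\mathbb R^m$. Let $\mathcal C$ be the closure of the set of matrices $DWD^{-1}$, with $W\in\mathcal M_m(\mathbb H)$ and $D$ positive diagonal.

Put $j'=j+1\bmod n$. A *step of type $j$* is a simultaneous substitution

$$x_j\leftarrow(I+F)x_j+\sum_{k\ne j}N_kx_k,\qquad x_{j'}\leftarrow(I+G)x_{j'}, \tag{3}$$

which fixes the other blocks. Here $F$ is strictly lower triangular, $G$ is strictly upper triangular, and the $N_k$ are arbitrary.

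*Every step lies in $\mathcal C$.* Let $N$ be supported in the blocks $(j,k)$ with $k\ne j$. By non-degeneracy, some $W\in\mathcal M_m(\mathbb H)$ has the same block row $j$ as $N$. Since $\mathbb H$ has an identity, $I_n\otimes A\in\mathcal M_m(\mathbb H)$ for all real $A$. If $D$ multiplies $x_j$ by $\lambda$ and fixes the other blocks, then

$$D(I_n\otimes A+W/\lambda)D^{-1}\to I_n\otimes A+N\qquad(\lambda\to\infty).$$

Hence $I_n\otimes A+N\in\mathcal C$ for all such $A$ and $N$.

Now let $\Delta=\operatorname{diag}(\lambda,\dots,\lambda^m)$ and $A=I+\Delta^{-1}F\Delta+\Delta G\Delta^{-1}$. As $\lambda\to\infty$,

$$A\to I,\qquad \Delta A\Delta^{-1}\to I+F,\qquad\Delta^{-1}A\Delta\to I+G.$$

Let $D$ act as $\Delta$ on $x_j$, as $\Delta^{-1}$ on $x_{j'}$, and as the identity elsewhere. The matrices $D(I_n\otimes A+D^{-1}ND)D^{-1}$ lie in $\mathcal C$ and converge to (3).

*A generic $M$ is a positive multiple of a product of $n+1$ steps.* Put $d=nm$. By density and scaling, assume that $\det M=1$ and that, for each $i<d$, the minor on rows $1,\dots,i$ and columns $1,\dots,i-1,d$ is nonzero.

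For $i=1,\dots,d-1$ in turn, add a multiple of the last column to column $i$ so that the $i$th leading principal minor becomes $1$. This is possible because the minors assumed nonzero are unaffected by these operations. We obtain $M=M'S$, where all leading principal minors of $M'$ equal $1$, and $S$ adds to the last coordinate a linear form in the others.

Let $M_j$ take its first $j$ block rows from $M'$ and the rest from the identity. Then $\det M_j=1$, $M_0=I$, and $M_n=M'$. The map $M_{j+1}M_j^{-1}$ changes only $x_j$. Its diagonal block is the Schur complement

$$M'_{jj}-M'_{j,<j}(M'_{<j,<j})^{-1}M'_{<j,j}.$$

The leading principal minors of this block are quotients of those of $M'$, so they equal $1$. The block therefore factors as $(I+F_j)(I+G_j)$, with $F_j$ strictly lower and $G_j$ strictly upper triangular.

Thus $M_{j+1}M_j^{-1}=R_jU_j$, where $U_j$ applies $I+G_j$ to $x_j$, and $R_j$ is a step of type $j$ with $G=0$. Regrouping gives

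$$M=R_{n-1}\,(U_{n-1}R_{n-2})\cdots(U_1R_0)\,(U_0S).$$

These $n+1$ factors are steps of types $n-1,n-2,\dots,0$, and $n-1$. Each lies in $\mathcal C$, and adjacent diagonal matrices can be merged. ∎

## 3. Universal Simulation Theorem for V-Nets

Fix a continuous function $\psi:\mathbb R\to\mathbb R$. On every algebra it acts coordinatewise, that is, as a split activation function.

We call $\psi$ *admissible* if it is not a polynomial and is differentiable at two points with different derivatives. We call it *tame* if it is definable in an o-minimal expansion of the real field. Tameness is used only for lower bounds. The ReLU, logistic, tanh, softplus, and SiLU functions have both properties.

**Definition 2** (V-net). A $\mathbb V$-net is a finite directed acyclic graph whose nodes are inputs or neurons, with some neurons designated as outputs. A neuron forms $z=\sum_jw_jx_j+\beta$ from its predecessors and returns either $z$ or $\psi(z)$. The bias lies in $\mathbb V$. Each weight lies in $\mathbb V$ or, like the output weights in [4], is a real scalar. The *size* of the net is $n$ times the total number of connections and neurons.

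A $\mathbb V$-MLP with widths $m_0,\dots,m_L$ consists of $L$ fully connected layers with weights in $\mathbb V$. All layers but the last apply $\psi$. Its size is its number of real parameters, $n\sum_{\ell=1}^L m_\ell(m_{\ell-1}+1)$.

**Definition 3** (Simulation). Regard a continuous map $f:\mathbb R^d\to\mathbb R^{d'}$ as a map $\mathbb V^{\lceil d/n\rceil}\to\mathbb V^{\lceil d'/n\rceil}$, with surplus inputs ignored and surplus outputs equal to zero. A $\mathbb V$-net *simulates* $f$ if, by varying only its weights and biases, it approximates $f$ arbitrarily well on every compact set.

The size of a simulating network thus does not depend on the accuracy. Simulations can be composed, because locally uniform convergence of continuous maps is preserved by composition.

**Lemma 5.** *If $\psi$ is admissible and $\mathbb V$ is connected, then a single $\mathbb V$-net simulates every real-linear map $\mathbb V\to\mathbb V$.*

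*Proof.* The linear maps that can be simulated form a subalgebra $\mathcal A$ of $\mathbb R^{n\times n}$ containing every $\Lambda(w)$. If $\psi$ is differentiable at the coordinates of $\beta$, then

$$\frac{\psi(hx+\beta)-\psi(\beta)}h\to\operatorname{diag}\big(\psi'(\beta_k)\big)\,x\qquad(h\to0) \tag{4}$$

locally uniformly. Subtracting two such maps, whose slopes differ only in coordinate $k$, shows that the matrix unit $E_{kk}$ lies in $\mathcal A$.

Draw an arrow $j\to k$ if $\Lambda(w)_{kj}\ne0$ for some $w$. The product $E_{kk}\Lambda(w)E_{jj}$ then gives $E_{kj}\in\mathcal A$. The basis elements reachable from $e_j$, including $e_j$, span a left ideal. By connectedness they are the whole basis. Multiplying along paths gives all $n^2$ matrix units. Place their networks in parallel and sum the outputs with scalar weights. ∎

We can now state the main result.

**Theorem 1** (Universal Simulation Theorem). *Let $\psi$ be admissible and let $\mathbb V$ be a faithful algebra. The following are equivalent.*

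1. *$\mathbb V$-nets approximate every continuous map $\mathbb V^N\to\mathbb V$ uniformly on compact sets, for every $N$.*
2. *$\mathbb V$ is connected.*
3. *For every algebra $\mathbb U$ and every $\varepsilon>0$, there is a constant $C$ such that every $\mathbb U$-MLP $f$, with any widths $m_0,\dots,m_L$, is simulated by a $\mathbb V$-net of size at most*

$$(1+\varepsilon)\operatorname{size}(f)+C(m_0+\dots+m_L). \tag{5}$$

*In particular, these statements hold for $\mathbb V=\mathbb R$ and for every non-degenerate algebra.*

If all widths are at least $m$, the last term of (5) is at most $2C\operatorname{size}(f)/m$. Hence the size is multiplied by at most $1+o(1)$ as $m\to\infty$, uniformly in the depth and the weights of $f$.

*Proof.* Statement 3 implies statement 1 by taking $\mathbb U=\mathbb R$ and using (A2).

Suppose that a nonempty proper subset of the basis spans a left ideal $J$. Sums, multiplication by weights, and the split activation all preserve congruence modulo $J$. So every $\mathbb V$-net preserves it, and so does every limit of $\mathbb V$-nets. The map $x\mapsto\pi_j(x)e_k$, with $e_j\in J$ and $e_k\notin J$, does not. Thus statement 1 implies statement 2.

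Assume now that $\mathbb V$ is connected, and take $b,T,P_t,Q_t$ from Lemma 3. Divide layer $\ell$ of $f$ into $p_\ell=\lceil m_\ell/b\rceil$ groups of $b$ nodes, adding dummy nodes with zero weights and biases. A group carries $ub$ real numbers, which we store in $ub/n$ elements of $\mathbb V$. This regrouping commutes with the split activation.

The affine part of layer $\ell$ sends the groups $x_j$ to the groups $y_i=\sum_jW_{ij}x_j+\beta_i$, where $W_{ij}\in\mathcal M_b(\mathbb U)$. By Lemma 3, there are $w_{ij}^t\in\mathbb V$ with $W_{ij}=\sum_tP_t\Lambda(w^t_{ij})Q_t$. The matrices $P_t,Q_t$ do not depend on $i$ or $j$, so

$$y_i=\sum_{t=1}^TP_t\Big(\sum_jw^t_{ij}\,(Q_tx_j)\Big)+\beta_i. \tag{6}$$

We evaluate (6) in three stages.

- Compute the elements $Q_tx_j\in\mathbb V$. By Lemma 5, this takes bounded size for each $j$.
- Compute the inner sums by $T$ parallel fully connected linear layers on $\mathbb V$.
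- Apply the $P_t$, add the results and the bias, and apply $\psi$ if $\ell<L$. By Lemma 5, this takes bounded size for each $i$.

The connections of the middle stage contribute

$$nTp_\ell p_{\ell-1}\le(1+\varepsilon)\,u\,(m_\ell+b)(m_{\ell-1}+b)$$

to the size. Everything else contributes $O(p_\ell+p_{\ell-1})$, with a constant depending only on $\mathbb U,\mathbb V,\psi$, and $\varepsilon$. Compose the layers and delete the surplus input and output nodes. Summing over $\ell$ gives (5). ∎

**Remark 1.** For $\mathbb V=\mathbb R$, Lemma 5 is unnecessary. The simulation is then exact for every $\psi$. Each layer becomes a fixed encoder, a block-diagonal real layer, and a fixed decoder. All their connections are counted in (5).

**Remark 2.** Hidden linear neurons are only a convenience. By (4), each can be replaced by a neuron that applies $\psi$, with the rescaling absorbed into its successors. The size is unchanged.

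The next lemma shows that the leading factor in (5) cannot be less than $1$. Indeed, apply it to $\mathcal M_m(\mathbb U)$, which has dimension $um^2$ when $\mathbb U$ is faithful.

**Lemma 6.** *Let $\psi$ be tame. If every member of a linear space $\mathcal M$ of real matrices is simulated by a $\mathbb V$-net of size at most $s$, then $s\ge\dim\mathcal M$.*

*Proof.* There are finitely many architectures of size at most $s$, and each has at most $s$ real parameters. Evaluate them at the standard basis vectors. The resulting matrices form a definable set of dimension at most $s$ whose closure contains $\mathcal M$. The claim follows from (A3). ∎

### 3.1. Fully Connected Networks

The simulating networks of Theorem 1 are sparse. When both networks must be MLPs, hypercomplex algebras have a one-sided advantage over the real numbers.

**Theorem 2.** *Let $\mathbb H$ be a non-degenerate hypercomplex algebra of dimension $n\ge2$.*

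**(a)** *Suppose $\psi$ has a finite limit at $+\infty$ or $-\infty$. Every real MLP $f$ with widths $d_0,\dots,d_L$ and $L$ even is simulated by an $\mathbb H$-MLP with $L$ layers and size at most $\operatorname{size}(f)+3n\sum_\ell d_\ell$.*

**(b)** *Suppose every sufficiently small positive number is a value of $\psi'$. Every real MLP with $L$ layers and widths less than $nm$ is simulated by an $\mathbb H$-MLP with $(n+3)L$ layers and widths at most $m$. If $\psi$ is tame and $m>n$, the factor $n+3$ cannot be replaced by a number less than $n$.*

**(c)** *Let $\psi$ be the ReLU and $\varepsilon>0$. For all sufficiently large $m$ and every $L$, there is an $\mathbb H$-MLP $f$ with $L$ layers and widths at most $m$ with the following property. Every real MLP, of any depth, whose output coordinates differ from those of $f$ by less than $1/2$ on the unit cube has size at least $(n-\varepsilon)\operatorname{size}(f)$.*

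The hypothesis of (b) holds for the logistic, tanh, softplus, and SiLU functions, but not for the ReLU. For admissible $\psi$, an odd depth in (a) can be made even by appending a layer that simulates the identity through (4).

*Proof.* (a) In even layers, store $n$ real values in each node. In odd layers, use one node for each real neuron.

For an odd layer we use the device of [2, 4]. Let a real neuron have pre-activation $z$ and bias $\beta$. By non-degeneracy, $z=\pi_0(\sum_jw_jx_j)+\beta$ for suitable $w_j\in\mathbb H$. Give the hypercomplex neuron these weights and the bias $\beta e_0+\lambda\sum_{k\ge1}e_k$. As $\lambda$ tends to the appropriate infinity, its output tends locally uniformly to $\psi(z)e_0$ plus a constant. The constant is absorbed into the next biases.

An even layer therefore receives values $t_je_0$ with $t_j$ real. Since

$$\sum_jw_{ij}(t_je_0)=\sum_jt_jw_{ij},$$

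it can apply an arbitrary real matrix to $(t_j)$ and return the result in packed form.

The widths are $\lceil d_\ell/n\rceil$ for even $\ell$ and $d_\ell$ for odd $\ell$. Each odd layer accounts for at most $2nd_\ell$ extra weights, and each layer for at most $nd_\ell$ extra bias parameters.

(b) Pad all weight matrices with zeros to size $nm\times nm$. They have determinant zero, so Lemma 4 applies.

For a positive diagonal matrix $D$, the entries of $cD$ are values of $\psi'$ when $c>0$ is small. By (4), one application of $\psi$ to $m$ hypercomplex values simulates $D$, up to real scalar factors and shifts before and after it.

The $n+2$ diagonal factors in Lemma 4 thus require $n+2$ activations, placed between $n+3$ affine layers. The inner layers carry $W_1,\dots,W_{n+1}$, and the two outer layers carry real multiples of the identity. These layers absorb the scalar factors, the shifts, and the original bias. Do this for each real layer, and delete surplus inputs and outputs.

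For the lower bound take $L=1$. An $\mathbb H$-MLP with at most $n-1$ layers and widths at most $m$ has size at most $(n-1)nm(m+1)$. For $m>n$ this is less than $(nm-1)^2$. By Lemma 6, such networks cannot simulate all real matrices of order $nm-1$.

(c) Put $k=\lceil m/\log m\rceil$ and $p=m-k$. Let $\sigma:[0,1]\to[0,1]$ be the sawtooth with $k$ affine pieces that takes the values $0,1,0,\dots$ at the points $i/k$. It is a linear combination of $k$ ReLUs. On the unit cube of $\mathbb H^p\times\mathbb H$, define

$$f(x,t)=\big(x,\ \sigma^{\circ(L-1)}(t)\big),$$

with $\sigma$ acting coordinatewise. An $\mathbb H$-MLP with $L$ layers and widths at most $m$ computes $f$. Its size is at most $nm(m+1)L$.

Let a real MLP with widths $d_0,\dots,d_K$ approximate $f$ as stated. We claim that every $d_\ell\ge np$. This is clear for $\ell=0$ and $\ell=K$. If a hidden layer were narrower, fix $t$. By the Borsuk–Ulam theorem, that layer would identify two antipodal points on the boundary of $[0,1]^{np}$. Their images under $f$ differ by $1$ in some coordinate, a contradiction.

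Along a line, the real MLP has at most $\prod_{\ell=1}^{K-1}(d_\ell+1)$ affine pieces, since each neuron splits each existing piece at most once. To follow the oscillations of $\sigma^{\circ(L-1)}$, it needs at least $k^{L-1}$ pieces. As $\log(d+1)/d$ is decreasing and $np+1\le nm$,

$$\sum_{\ell=1}^{K-1}d_\ell\ge np\,(L-1)\frac{\log k}{\log(nm)}.$$

Its size is therefore at least

$$np\sum_{\ell=1}^Kd_\ell\ \ge\ (np)^2L\,\frac{\log k}{\log(nm)}=(1-o(1))\,n^2m^2L,$$

uniformly in $L$ as $m\to\infty$. ∎

**Remark 3.** An $\mathbb H$-MLP of width $m$ is a real MLP of width $nm$. Hence part (b) locates the minimal width for universality. Fix the input and output dimensions, count these two layers in the width, and let $w$ be the minimal real width. Then the minimal hypercomplex width lies between $\lceil w/n\rceil$ and $\lfloor w/n\rfloor+1$. These numbers coincide unless $n$ divides $w$.

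### 3.2. Narrow Networks

The last term of (5) matters when the width is small. Let $c(f)$ be the least size of a real-valued net, of any architecture, that simulates $f$. Define the *gain* of $\mathbb V$ by

$$g(\mathbb V)=\sup\{c(f)/\operatorname{size}(f):\ f\text{ is a }\mathbb V\text{-net}\}.$$

Writing out the matrices gives $g(\mathbb V)\le n$. Let $\underline R(\mathbb V)$ be the *border rank* of the product. This is the least $r$ such that $\Lambda$ is a limit of maps $w\mapsto\sum_{i=1}^r\phi_i(w)A_i$, with $\phi_i$ real linear forms and $\operatorname{rank}A_i\le1$.

**Lemma 7.** *If $\psi$ is tame, then $g(\mathbb V)\ge\underline R(\mathbb V)/(2n)$.*

*Proof.* We use the following observation twice.

(∗) *For a definable family of maps $F_\theta$ on a unit cube, there is a constant $C$ such that $\sup|F_\theta|\le\delta$ implies $\|DF_\theta\|\le C\delta$ on a set of positive measure.*

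Indeed, by (A3), each coordinate of $F_\theta$ has at most $k$ monotone pieces on each axis-parallel segment, with $k$ independent of $\theta$ and of the segment. By Fubini's theorem, each partial derivative has $L^1$ norm at most $2k\delta$. Summing these bounds and applying Markov's inequality gives (∗).

The net $x\mapsto wx$ has size $2n$. So for every $w$ it is simulated by a real net of size at most $s=\lfloor2n\,g(\mathbb V)\rfloor$. Let $\mathcal L$ be the semialgebraic set of matrices computed by real nets of size at most $s$ with only linear neurons and zero biases.

At almost every input, the Jacobian of a real net of size at most $s$ belongs to $\mathcal L$. To see this, note that $\psi$ is $C^1$ outside a finite set. By (A3), near almost every input, each pre-activation either avoids this set or is constant. The chain rule then gives a linear net on the same graph, with the incoming weights of each neuron multiplied by a scalar. Applying (∗) to the error of the simulation shows that $\Lambda(w)\in\overline{\mathcal L}$ for every $w$.

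By definable choice, for $\delta>0$ and $w\in[0,1]^n$ we can select a linear architecture of size at most $s$ and weights $\theta_\delta(w)$, semialgebraically in $(\delta,w)$, whose matrix satisfies

$$\|\Phi(\theta_\delta(w))-\Lambda(w)\|\le\delta.$$

Apply (∗) to this error as a function of $w$. We find a point near which the architecture is constant and $\theta_\delta$ is $C^1$, and at which the derivative of $\Phi\circ\theta_\delta$ is within $C\delta$ of the linear map $\Lambda$. This derivative is

$$v\mapsto\sum_e d\theta_{\delta,e}(v)\,\frac{\partial\Phi}{\partial\theta_e},$$

summed over at most $s$ connections. Each $\partial\Phi/\partial\theta_e$ has rank at most one. It is the column describing the effect of the head of $e$ on the outputs, times the row computed at the tail of $e$. Letting $\delta\to0$ gives $\underline R(\mathbb V)\le s$. ∎

**Theorem 3.** *Let $\psi$ be tame. For the real Clifford algebras $\mathrm{Cl}(p,q)$ with their canonical bases and $n=2^{p+q}\to\infty$,*

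$$g(\mathrm{Cl}(p,q))=n^{\omega/2-1+o(1)}.$$

*In contrast, $n/6\le g(\mathbb V)\le n$ for almost every multiplication table of dimension $n$.*

*Proof.* The complexification of $\mathrm{Cl}(p,q)$ is one or two copies of $\mathbb C^{k\times k}$, with $k\ge\sqrt{n/2}$. By (A4), its border rank is at least $(n/2)^{\omega/2}$. Lemma 7 gives the lower bound.

For the upper bound, it suffices to compute each map $x\mapsto wx$ by a linear real net of size $n^{\omega/2+o(1)}$, and to substitute such nets for the connections. Put

$$X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

The Jordan–Wigner representation sends the basis elements to distinct Kronecker products of $\lceil(p+q)/2\rceil$ matrices from $\{I,X,Z,XZ\}$, multiplied by powers of $\sqrt{-1}$. Represent $\sqrt{-1}$ by $XZ$ in one more factor. This embeds the algebra in $\mathbb R^{K\times K}$ with $K\le\sqrt{8n}$, and the basis elements become distinct Kronecker products up to sign.

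The passage from coefficients of these products to matrix entries is a Kronecker power of an invertible $4\times4$ matrix. Applying one factor at a time computes it, and its inverse, with size $O(K^2\log K)$. Between the two transforms, multiplication by the fixed matrix of $w$ takes size $K^{\omega+o(1)}$ by (A4).

Finally, the tables of border rank at most $r$ form a semialgebraic subset of $\mathbb R^{n^3}$ of dimension at most $3nr$. Almost every table therefore has border rank at least $n^2/3$, and Lemma 7 applies. ∎

The bound $\omega<2.372$ [17] limits the gain of Clifford algebras to $O(n^{0.186})$. The recent bound $\omega\le9/4$ [18] lowers this to $n^{1/8+o(1)}$.

## 4. Examples

### 4.1. Two-Dimensional Algebras

The complex and hyperbolic numbers are non-degenerate hypercomplex algebras, so Theorems 1 and 2 apply. The dual numbers are not connected in their canonical basis, because the imaginary unit spans an ideal. Their networks are not universal at any depth.

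The algebra $\mathbb B$ of [4] has

$$\Lambda(w)=\begin{bmatrix}w_0+w_1&w_1\\w_0+w_1&w_0+w_1\end{bmatrix}.$$

It is degenerate, and shallow networks on it stalled in the experiments of [4]. It is nevertheless faithful and connected. Deep $\mathbb B$-nets therefore satisfy (5).

For $\mathbb U=\mathbb C$ and $\mathbb V=\mathbb R$, small blocks suffice in Lemma 3. Viewed as a space of bilinear forms in $z,y\in\mathbb C^b$, the space $\mathcal M_b(\mathbb C)$ is spanned by the real and imaginary parts of $\bar z_ay_c$. Let $z(t)$ and $y(t)$ be the polynomials with these coefficients. Then

$$\overline{z(t)}\,y(t)=2\operatorname{Re}\big(z(t)\big)\,y(t)-z(t)y(t).$$

The polynomial $zy$ is determined by $2b-1$ complex products, each costing three real products. The other term costs two real products at each point $t$. The functions $\bar t^{\,a}t^c$ are linearly independent, so $b^2$ suitable points determine all $\bar z_ay_c$. Hence $T\le2b^2+6b$, and Lemma 3 holds with $\varepsilon=3/b$.

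### 4.2. Four-Dimensional Algebras

A real MLP with four layers and all widths equal to $1024$ has $2^{22}$ weights. By the construction in Theorem 2(a), it is simulated by a quaternion MLP with widths $256,1024,256,1024,256$. That network also has exactly $2^{22}$ real weights.

By Theorem 2(b), seven quaternion layers of width $256$ with the tanh activation simulate any real layer of width $1023$. Three such layers do not.

Among the degenerate four-dimensional algebras of [4], the algebra $\mathbb G$ is faithful and connected, so it satisfies (5). The dual-complex numbers are not connected, because $e_2$ and $e_3$ span an ideal.

## 5. Concluding Remarks

For a faithful algebra with an admissible split activation, universal approximation implies much more than density. Its networks reproduce wide MLPs on every other algebra with asymptotically the same number of parameters. The factor $n$ credited to hypercomplex models can be attained against fully connected real-valued networks, and non-degeneracy ensures that it comes with essentially no penalty on other functions. Against sparse real-valued networks, the saving vanishes as the width grows.

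These results concern representation and say nothing about training. The simulations obtained as limits may need large weights. The constant in (5) produced by our general construction is also very large, so Theorem 1 does not exclude savings at the widths used in practice. The best dependence of that constant on $\varepsilon$ is not determined here, nor is the exact depth factor in Theorem 2(b), which lies between $n$ and $n+3$.

## Appendix A. Results Quoted from the Literature

**(A1) Kővári–Sós–Turán [19].** For fixed $n$, a subset of $\{1,\dots,b\}^2$ containing no product of two $n$-element sets has $O(b^{2-1/n})$ elements.

**(A2) Real-valued universality [20].** If $\psi$ is continuous and not a polynomial, real MLPs with one hidden layer approximate every continuous map uniformly on compact sets.

**(A3) O-minimality [21].** The following hold in any o-minimal expansion of the real field, and in particular for semialgebraic sets.

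- A definable map on a cube or on Euclidean space is $C^1$ outside a closed definable null set. In one variable this set is finite.
- The boundary of a definable set is null.
- In a definable family of functions on an interval, each member is continuous and monotone between consecutive points of a finite set whose size is bounded uniformly over the family.
- Definable images and closures do not increase dimension, and the dimension of a finite union is the largest of the dimensions.
- A definable family of nonempty sets has a definable choice function.

The real field with exponentiation is o-minimal [22].

**(A4) Matrix multiplication [23, Chapter 15].** The exponent $\omega\geq2$ is the same over $\mathbb R$ and $\mathbb C$. The complex border rank of $k\times k$ matrix multiplication is at least $k^\omega$. For each $\eta>0$, a recursive bilinear algorithm multiplies real $K\times K$ matrices in $O(K^{\omega+\eta})$ operations. Fixing the left factor turns that algorithm into a linear net with size of the same order.
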